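# A Factorization Proof of Proxy Identification with Unobserved Protected Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A classifier can discriminate through proxies of a protected attribute that it never sees. Galhotra, Shanmugam, Sattigeri, and Varshney proposed an algorithm that looks for these proxies by comparing the training data with a set of complaints. Their main theorem says that $O(n^2)$ conditional independence tests find every proxy, provided that all degrees are below $\alpha$ and more than $\alpha^2$ proxies play no part in flagging. This note proves the theorem by counting the factors of one density, with no classification of paths. The same count shows that the attributes selected are exactly the proxies and their observed parents. Two examples show that stronger readings of the theorem, excluding false positives or asserting early termination of the printed pseudocode, are false.

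**Keywords:** causal fairness; proxy attributes; conditional independence

## 1. Introduction

Removing a protected attribute from a dataset leaves its causal effects in place. Interventional fairness [2] requires these effects to be controlled, which is difficult when the attribute was never recorded. Galhotra et al. [1] observed that complaints can stand in for the missing column.

**Example 1.** *A lender records each applicant's neighborhood and school, but not ethnicity, which influences both. The two recorded attributes are therefore dependent. Suppose that all complaints come from one ethnic group, and that nothing else, including the decision to complain, links neighborhood to school. Among the complaints the dependence disappears, and this exposes both attributes.*

Theorem 1 of [1] turns this observation into a guarantee for bounded-degree graphs. Its proof pairs each proxy with a distant one. It rests on a characterization of confounded pairs and a case analysis of collider paths (Lemmas 2 and 5 of [1]). This note keeps the pairing and dispenses with both lemmas. The density of the complaints is a product, and two attributes that share no factor are independent given the rest.

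**Contributions.**

1. We prove the main theorem of [1] in a few lines, for the same algorithm and the same threshold $\alpha^2$. Every proxy is found within $n(n-1)$ tests, whatever the value of $\alpha$ (Theorem 1).
2. We show that the constraints generated by these tests are consistent, and we determine exactly which attributes they select (Theorem 2).
3. We show that finding all proxies cannot be strengthened to finding only proxies. We also show that the printed stopping rule needs a small repair, which we supply (Section 4 and Theorem 2).

## 2. Problem Setup

Table 1 lists the notation, most of which follows [1].

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal V$ | The $n$ observed attributes |
| $S$ | The hidden protected attribute |
| $\mathcal V'$ | The proxies, that is, the children of $S$ |
| $F$ | Indicator that a record is flagged |
| $\mathcal V_F$ | Attributes used in flagging, directly or through the classifier output |
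| $D$, $D'$ | The whole population, and the subpopulation with $F=1$ |
| $Fa(Z)$ | The *family* of $Z\in\mathcal V$: $Z$ and its observed parents |

**Causal DAG.** The variables $\mathcal V\cup\{S\}$ follow an unknown directed acyclic graph $G$ in which $S$ is a root, with law $\pi$. Given $S=\sigma$, the attributes have density $\prod_{Z\in\mathcal V} f_Z(v_{Fa(Z)},\sigma)$ with respect to a product measure. Here $f_Z$ is the conditional density of $Z$ given its parents, so it depends on $\sigma$ only if $Z\in\mathcal V'$. As in the proofs of [1], $S$ is the only hidden confounder.

The *degree* of an attribute is its number of neighbors in $\mathcal V$. Counting edges to $S$ or $F$ as well would only strengthen the hypothesis of Theorem 1.

**Complaint set.** A record is flagged with probability $h(v_{\mathcal V_F},\sigma)$, which includes the case of deterministic flagging. We regard $F$ as a child of $S$ and of the attributes in $\mathcal V_F$.

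**Assumption 1.** *Complaints come from one group: $Pr(F=1)>0$, and $Pr(S=s\mid F=1)=1$ for some $s$.*

By Bayes' rule, the density of the attributes in $D'$ is therefore

$$q(v)\ \propto\ h(v_{\mathcal V_F},s)\prod_{Z\in\mathcal V} f_Z(v_{Fa(Z)},s).\tag{1}$$

**Assumption 2** (Faithfulness)**.** *Two attributes that are d-connected given $A\subseteq\mathcal V$ are dependent given $A$ in $D$. Two attributes that are d-connected given $A\cup\{S,F\}$ are dependent given $A$ in $D'$.*

Recall that two nodes are d-connected given a set if some path between them is *open*. This means that no non-collider on the path is in the set, and that every collider is in the set or has a descendant there. Assumption 2 is the form in which the proofs of [1] use faithfulness.

**Tests.** A conditional independence (CI) test reports whether two attributes are independent given a set of other attributes, in $D$ or in $D'$. As in [1], the answers are taken to be correct. We write $X\perp_D W$ and $X\perp_{D'}W$ for independence given *all* the remaining attributes.

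We use one elementary fact, the **factor rule**: if a density is a product of nonnegative factors, none of which involves both $X$ and $W$, then $X$ and $W$ are independent given the rest. Indeed, once the rest is fixed, the density is a function of $x$ times a function of $w$.

## 3. Problem Statement and Solution Approach

**Problem 1.** *Without knowing $G$, find every member of $\mathcal V'$ by CI tests on $D$ and $D'$.*

We first recall the algorithm, then prove the main theorem, and finally describe its output exactly.

### 3.1. Constraint Satisfaction Formulation

Algorithm 2 of [1] keeps two binary unknowns $X^S$ and $X^F$ for each attribute $X$. They are meant to indicate membership in $\mathcal V'$ and in $\mathcal V_F$. The first iteration tests each pair $X,W$ given all other attributes, once in $D$ and once in $D'$. It then adds the constraints in Table 2.

**Table 2.** The constraints of Algorithm 3 in [1].

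| Rule | In $D$ | In $D'$ | Constraints added |
|---|---|---|---|
| R1 | dependent | independent | $X^S=W^S=1$ and $X^F+W^F\le1$ |
| R2 | independent | dependent | $X^F=W^F=1$ and $X^S+W^S\le1$ |
| R3 | independent | independent | $X^S+W^S+X^F+W^F\le2$ |

A pair that is dependent in both populations adds nothing. An attribute is *marked* as a proxy when the constraints force $X^S=1$. While some $X^S$ remains undetermined, later iterations add constraints of the same three kinds, using smaller conditioning sets.

### 3.2. Time Complexity

The following is Theorem 1 of [1], with the number of tests made explicit.

**Theorem 1.** *Let $\alpha$ be a positive integer. Suppose that all attributes have degree below $\alpha$ and that $|\mathcal V'\setminus\mathcal V_F|>\alpha^2$. Then the first iteration, which uses $n(n-1)$ CI tests, marks every proxy.*

**Proof.** Let $X$ be a proxy. It lies in at most $\alpha$ families, namely its own and those of its children, and each family has at most $\alpha$ members. These families cover at most $\alpha^2$ attributes, including $X$. Hence some $W\in\mathcal V'\setminus\mathcal V_F$ shares no family with $X$.

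No factor $f_Z$ in (1) involves both $X$ and $W$, and $h$ does not involve $W$. The factor rule gives $X\perp_{D'}W$. In $D$, the path $X\leftarrow S\to W$ is open, so $X\not\perp_D W$. Rule R1 therefore sets $X^S=1$. The iteration makes two tests for each of the $\binom n2$ pairs. □

The proof uses faithfulness only for the path $X\leftarrow S\to W$. It also applies when $S$ has observed parents. In that case (1) gains the factor $Pr(S=s\mid Pa(S))$, which involves no proxy because $G$ is acyclic.

### 3.3. The Marked Set

Let $\mathcal B=\bigcup_{Z\in\mathcal V'}Fa(Z)$ be the set of proxies together with their observed parents. Integrating out $S$ gives the density in $D$:

$$p(v)=\Big[\int\prod_{Z\in\mathcal V'}f_Z(v_{Fa(Z)},\sigma)\,d\pi(\sigma)\Big]\prod_{Z\notin\mathcal V'}f_Z(v_{Fa(Z)}).\tag{2}$$

The bracket is a single factor on $\mathcal B$. Thus $\mathcal B$ plays the role in $D$ that $\mathcal V_F$ plays in $D'$.

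**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

1. *The constraints of the first iteration are consistent, and the marked set is $\mathcal B$. It equals $\mathcal V'$ if and only if every observed parent of a proxy is a proxy.*
2. *If R3 is replaced by the two constraints $X^S+W^S\le1$ and $X^F+W^F\le1$, then the algorithm stops after its first iteration and returns $\mathcal B$.*

**Proof.** Two attributes in a common family are adjacent or have a common observed child. They are dependent in both tests by faithfulness, so they add no constraint. For every other pair,

$$X\not\perp_D W\iff X,W\in\mathcal B,\qquad\qquad X\not\perp_{D'}W\iff X,W\in\mathcal V_F.\tag{3}$$

The forward implications are the factor rule applied to (2) and (1). For the converses, it suffices to exhibit open paths. If $X,W\in\mathcal V_F$, take $X\to F\leftarrow W$. If $X\in Fa(P)$ and $W\in Fa(Q)$ for proxies $P$ and $Q$, take $X\to P\leftarrow S\to Q\leftarrow W$, omitting the first edge if $X=P$ and the last if $W=Q$. The nodes of this path are distinct because $X$ and $W$ share no family.

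By (3), letting $X^S$ indicate $\mathcal B$ and $X^F$ indicate $\mathcal V_F$ satisfies every constraint, with either version of R3. So the constraints are consistent, and nothing outside $\mathcal B$ is marked.

For any attribute $X$, the count in Theorem 1 gives some $W\in\mathcal V'\setminus\mathcal V_F$ that shares no family with $X$. If $X\in\mathcal B$, then (3) triggers R1, which marks $X$. This proves part 1. If $X\notin\mathcal B$, then (3) triggers R3. Since $W^S=1$ by Theorem 1, the modified rule forces $X^S=0$. Every $X^S$ is then determined, which proves part 2. □

## 4. Counterexamples to Stronger Readings

Theorem 1 bounds the number of tests after which all proxies have been found. One might also read [1] as claiming that only proxies are marked, or that the printed loop exits at that point. Both claims are false.

### 4.1. Setup

All variables in this section are binary, $\mathcal V=\{X_1,\dots,X_n\}$, and $\mathcal V_F=\{X_n\}$. A record is flagged with probability $(1+X_n)/3$ if $S=s$, and never otherwise, so Assumption 1 holds. The degree bounds below hold even if edges to $S$ and $F$ are counted.

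For a fixed DAG with finite state spaces, the conditional probability tables that give an unfaithful distribution form a Lebesgue null set [3, Theorem 7]. We choose positive tables outside this set, which gives Assumption 2 in $D$.

### 4.2. False Positives

**Proposition 1.** *No procedure based only on CI tests in $D$ and $D'$ returns exactly $\mathcal V'$ in every model satisfying the hypotheses of Theorem 1.*

**Proof.** Let $n\ge19$ and $\alpha=4$. Let $G_0$ consist of the chain $X_1\to X_2\to\dots\to X_n$ and the edges $S\to X_i$ for $i\ge2$. Let $G_1$ also contain $S\to X_1$. Both graphs have degrees below $4$ and satisfy $|\mathcal V'\setminus\mathcal V_F|\ge n-2>16$. Choose the tables so that the transition matrices of the chain given $S=s$ are nonsingular. This excludes only another null set.

In $D'$, both models are Markov chains by (1). So $X_i$ and $X_j$ are independent given $A$ if a member of $A$ lies between them. Otherwise, their joint table given any value of $A$ is a product of transition matrices, with rows and columns rescaled by positive numbers. That table is nonsingular, so they are dependent. This verifies Assumption 2 in $D'$ and shows that the models agree on every test there.

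In $D$, every test reports dependence in both models:

- For $i,j\ge2$, the path $X_i\leftarrow S\to X_j$ is open.
- For $X_1$ and $X_j$, the chain is open unless $A$ contains a node between them. In that case $X_1\to X_2\leftarrow S\to X_j$ is open, because $A$ contains $X_2$ or one of its descendants.

The two models give identical answers, but $X_1$ is a proxy only in $G_1$. □

In $G_0$, the nonadjacent attributes $X_1$ and $X_3$ have no common child, and $X_1$ is not a proxy. Yet they can be separated in $D'$ and never in $D$. This contradicts Lemma 5(1) and the "if" direction of Lemma 2 in [1], so those lemmas cannot be used as stated.

### 4.3. Termination

**Proposition 2.** *With R3 as printed, the algorithm can run through all conditioning sets, even under the hypotheses of Theorem 1.*

**Proof.** Let $n\ge6$ and $\alpha=2$, and let the only edges of $G$ be $S\to X_i$ for $i<n$. Then $|\mathcal V'\setminus\mathcal V_F|=n-1>4$. Conditioning on $S$ blocks every path between attributes, so Assumption 2 is vacuous in $D'$.

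The attributes are mutually independent in $D'$, so R2 never applies. In $D$, the attribute $X_n$ is independent of all the others, so R1 never involves it. Set $X_i^F=0$ for all $i$ and $X_i^S=1$ for $i<n$. Every constraint of every iteration then holds with either value of $X_n^S$. This unknown is never determined, so the loop never exits early. □

To obtain a total of $O(n^2)$ tests, one should stop after the first iteration or split R3 as in Theorem 2.

## 5. Related Work

The model, the algorithm, Theorem 1, and the plan of pairing each proxy with a distant one are due to Galhotra et al. [1]. We know of no other proof of that theorem. Their separate statement about random graphs is not treated here.

The tools are standard. Reading independence from the families of a DAG is the moralization argument of Lauritzen et al. [4]. Pellet and Elisseeff [5] learn structure by testing each pair given all other variables. Elidan et al. [6] detect a hidden variable through the dense dependencies that it leaves among observed ones. The contribution here is to apply factorization directly to the complaint density, so that the threshold $\alpha^2$ becomes a count of family members.

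The limitations also have precedents. Varıcı et al. [7] note that comparing precision matrices before and after an intervention detects the targets together with their parents, which parallels Theorem 2. The path $X_1\to X_2\leftarrow S\to X_j$ in Proposition 1 is an inducing path, a familiar obstacle to causal discovery with hidden variables [8,9].

## 6. Conclusions

The bounded-degree guarantee of [1] follows from one count: every proxy has a partner with which it shares the hidden cause $S$ but no factor of the complaint density. One round of $n(n-1)$ tests therefore finds all proxies. That round also selects their observed parents and nothing else, and no method based only on CI tests in the two populations can avoid false positives in general.
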